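# Quantitative Information Flow with Attacker-Chosen Inputs – Universality and Tarski's Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Yasuoka and Terauchi showed that comparing the Shannon leakage of two deterministic programs for all distributions is a 2-safety problem, and is coNP-complete for loop-free boolean programs. In their model the low security input is random. They left unresolved the model in which the attacker chooses it.

We prove that in this model the comparison problem is Turing equivalent to the first-order theory of the real exponential field, whose decidability is Tarski's exponential function problem. The equivalence holds for deterministic programs with finite domains, given as tables or as loop-free boolean programs, and for every fixed number of adaptive runs.

The cause is a universality property. For one run, the sets of ratios of output probabilities realized by counterexample distributions are exactly the open subsets of the positive orthant that are definable without parameters in the real exponential field. We also show, unconditionally, that the problem is coNEXP-hard for loop-free boolean programs. Finally, there are programs with $O(n)$ high and $O(n)$ low inputs that have one-run counterexamples, each of which needs a positive probability below the reciprocal of a tower of $n$ exponentials.

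## I. Introduction

A program reads a secret $H$ and a public input $L$ and produces a public output. Quantitative information flow measures how much the output reveals about the secret. The amount depends on the distribution of the secret, which a verifier rarely knows. It is therefore natural to check a program $M_1$ against a specification $M_2$ by asking whether $M_1$ leaks at most as much as $M_2$ under *every* distribution.

Yasuoka and Terauchi [1] solved this problem when the distribution ranges over both inputs. The comparison holds exactly when the following relation does:
$$R(M_1,M_2)\iff\forall h,h',\ell.\ \ M_2(h,\ell)=M_2(h',\ell)\Rightarrow M_1(h,\ell)=M_1(h',\ell).$$
Entropy disappears from the problem, and a failure is always witnessed by a uniform distribution on two inputs.

An active attacker, however, picks the public input that reveals the most. This leads to definitions that maximize over low security inputs [2], [3]. A footnote in Section V of [1] notes that $R$ remains sufficient for these definitions but need not be necessary.

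For example, let $H$ and $L$ range over $\{1,\dots,5\}$ and take
$$
\begin{array}{l}
M_1\equiv\ O:=(H\le 3)\\
M_2\equiv\ \textsf{if } L\ge4\textsf{ then } O:=(H=L)\\
\qquad\quad\textsf{else if } H\le 3\wedge H\ne L\textsf{ then } O:=H\textsf{ else } O:=0
\end{array}
$$
No choice of $L$ makes the output of $M_2$ determine that of $M_1$. Yet for every distribution of $H$, some choice of $L$ makes $M_2$ leak at least as much as $M_1$. The proof in Section III-B uses the inequality $10^{10}<27\cdot 9^9$.

This paper shows that such arithmetic is unavoidable, and determines how much of it arises. For deterministic programs with finite domains and a single run, we prove the following.

- The counterexample distributions, viewed through ratios of output probabilities, can form any open subset of the positive orthant definable without parameters in $(\mathbb R,+,\cdot,\exp)$, and no other set.
- With $O(n)$ high and $O(n)$ low inputs, counterexamples may exist and yet all require a positive probability below the reciprocal of a tower of $n$ exponentials.

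For any fixed number of adaptive runs, we prove the following.

- The comparison problem is Turing equivalent to the full first-order theory of $(\mathbb R,+,\cdot,\exp)$.
- It is coNEXP-hard for loop-free boolean programs.

Thus a sound and complete effective verification method exists if and only if Tarski's exponential function problem [4] has a positive answer. We do not prove undecidability: Schanuel's conjecture implies a positive answer [5].

The difficulty is that an instance contains no numbers. It is only a list of partitions of a finite set. It has no coefficients, no random choices and no hypotheses on the distribution, and all entropies in the list are compared with the same entropy. Even an exact linear constraint on the distribution has to be built from such comparisons.

Section II gives the definitions. Section III proves universality and Section IV derives the hardness results. Sections V and VI discuss related work and conclude. Appendix A states the results we use from model theory, and Appendix B contains the remaining proofs.

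## II. Preliminaries

A program is a function $M(h,\ell)$ on finite nonempty domains $\mathbb H$ and $\mathbb L$. It is given as a table, or as a loop-free boolean program [1], which we identify with a boolean circuit. We write $\log$ for the base 2 logarithm.

**Definition 2.1 (Chosen-Input Leakage [3]).** A *strategy* for $r\ge1$ runs is a map $\sigma$ from sequences of fewer than $r$ outputs to low inputs. On secret $h$ it produces the *transcript* $(o_1,\dots,o_r)$, where $o_i=M(h,\sigma(o_1,\dots,o_{i-1}))$. For a distribution $\mu$ on $\mathbb H$, let $\mathit{SE}_r[\mu](M)$ be the maximum, over all strategies, of the Shannon entropy of the transcript.

The transcript is a function of the secret, so its entropy equals its mutual information with the secret. For one run,
$$\mathit{SE}_1[\mu](M)=\max_{\ell\in\mathbb L}\mathcal H[\mu](M(H,\ell)).$$

**Definition 2.2 (Comparison Problem).** $\mathit{CMP}_r$ is the set of pairs $(M_1,M_2)$ with the same input domains such that
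$$\forall\mu.\ \ \mathit{SE}_r[\mu](M_1)\le \mathit{SE}_r[\mu](M_2).$$
A distribution violating the inequality is a *counterexample*.

Duplicating a secret or a low input in both programs does not affect membership. Tables can therefore be padded and converted to boolean programs in polynomial time. The reverse conversion is computable.

Let $\mathbb R_{\exp}$ be the ordered field of real numbers with the function $e^x$, and let $\mathrm{Th}(\mathbb R_{\exp})$ be its first-order theory. *Definable* always means definable in $\mathbb R_{\exp}$ without parameters. We write $\exp_k$ for the $k$-th iterate of $e^x$. An *exponential polynomial* is an element of $\mathbb Q[x_1,\dots,x_n,e^{x_1},\dots,e^{x_n}]$.

**Definition 2.3 (Strict System).** A *strict system* is a finite conjunction of inequalities $s<t$, where $s$ and $t$ are terms built from $1$ and variables by addition, multiplication and $e^{(\cdot)}$. Its variables range over the positive reals.

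## III. Universality of Counterexamples

Throughout this section, $r=1$. Suppose that $M_1$ ignores its low input, and let $o_0,\dots,o_n$ be distinct outputs of $M_1$. Write $\mu(o)$ for the probability that $M_1$ outputs $o$. The *profile* of $(M_1,M_2)$ at these outputs is the set of vectors
$$\left(\frac{\mu(o_1)}{\mu(o_0)},\dots,\frac{\mu(o_n)}{\mu(o_0)}\right),$$
where $\mu$ ranges over the counterexamples with all $\mu(o_i)>0$.

**Theorem 3.1.** *From a strict system $\Phi(x_1,\dots,x_n)$ of length $m$, one can compute in polynomial time tables $M_1,M_2$ and outputs $o_0,\dots,o_n$ such that:*

1. *$|\mathbb H|$ and $|\mathbb L|$ are $O(m)$, and $M_1$ ignores its low input;*
2. *every counterexample gives positive probability to every output of $M_1$;*
3. *the profile is exactly the solution set of $\Phi$.*

*In particular, $(M_1,M_2)\in\mathit{CMP}_1$ if and only if $\Phi$ is unsatisfiable.*

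**Theorem 3.2.** *A set $U\subseteq\mathbb R_{>0}^n$ is the profile of some pair of programs if and only if it is open and definable.*

**Theorem 3.3.** *For every $n\ge1$ there is a pair outside $\mathit{CMP}_1$, with $|\mathbb H|$ and $|\mathbb L|$ of size $O(n)$, such that every counterexample $\mu$ has $0<\mu(h)<1/\exp_n(0)$ for some secret $h$.*

We prove Theorem 3.1 here. The other two theorems are derived from it in Appendix B.

### A. Test Systems

Put $\eta(t)=-t\log t$, with $\eta(0)=0$, and
$$g(a,b)=\eta(a)+\eta(b)-\eta(a+b).$$
Cutting a set into parts of weights $a$ and $b$ raises the entropy by $g(a,b)$. Merging two such parts lowers it by the same amount.

The function $g$ is continuous, symmetric and homogeneous of degree one. It satisfies $g(0,b)=0$ and $g(s,s)=2s$. For $a,b>0$,
$$\frac{\partial g}{\partial a}(a,b)=\log\left(1+\frac ba\right).\tag{1}$$
So $g$ is strictly increasing in each argument when the other is positive. Also, $a\mapsto g(a,x-a)$ is concave and symmetric about $x/2$.

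**Definition 3.4.** A *test system* consists of a finite set $\Omega$, a partition $P$ of $\Omega$ into *cells*, and finitely many partitions of $\Omega$ called *tests*. For a weight function $\mu:\Omega\to\mathbb R_{\ge0}$, the *value* of a test $Q$ is
$$\Delta_Q(\mu)=\sum_{B\in Q}\eta(\mu(B))-\sum_{X\in P}\eta(\mu(X)).$$
The test *passes* if its value is negative. A *solution* is a weight function under which every cell has positive weight and every test passes.

A system with distinct designated cells $X_1,\dots,X_n$, its *ports*, *realizes* the set of vectors $(\mu(X_1),\dots,\mu(X_n))$ obtained from its solutions.

Since $\Delta_Q(\lambda\mu)=\lambda\Delta_Q(\mu)$, realizable sets are invariant under positive scaling. We describe a test by the changes it makes to $P$. Capital letters denote cells, and the corresponding small letters denote their weights. All variables in formulas range over the positive reals.

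**Lemma 3.5.** *Realizable relations are closed under conjunction and existential quantification.*

*Proof.* To quantify a variable, stop designating its port.

For a conjunction, take a separate system for each conjunct, with one port for each of its distinct variables. For each variable, replace the ports representing it by a single cell, their Cartesian product. A variable with no port gets a singleton cell. Keep all other cells disjoint.

The new cells associated with conjunct $j$ project onto its original underlying set by a map $\pi_j$. Pull each test $Q$ of that conjunct back along $\pi_j$, and leave all other cells intact. The value of the resulting test at $\mu$ is $\Delta_Q$ at the image of $\mu$ under $\pi_j$. Hence every solution induces solutions of all the conjuncts, and these agree on the weights of shared variables.

Conversely, suppose that such solutions $\mu_j$ are given. If $k$ ports represent a variable of weight $x$, give $(\omega_1,\dots,\omega_k)$ the weight $x^{1-k}\prod_j\mu_j(\omega_j)$. Keep the weights on all other cells. The image under each $\pi_j$ is then $\mu_j$. ∎

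### B. Linear Inequalities

Let $B$ be a nonempty proper subset of a cell $X$, and let $Z$ be another cell. The test $\mathrm{cap}(B,Z)$ moves $A=X\setminus B$ into $Z$. Its value is
$$\eta(a+z)+\eta(b)-\eta(a+b)-\eta(z)=g(a,b)-g(a,z).$$
Therefore
$$\mathrm{cap}(B,Z)\text{ passes}\iff a>0\text{ and }b<z.\tag{2}$$

**Lemma 3.6.** *The relation $x<y+z$ is realizable, where $x$ is distinct from $y$ and $z$. The variables $y$ and $z$ may coincide.*

*Proof.* Let $X=\{1,2\}$, let the other cells be singletons, and use $\mathrm{cap}(\{1\},Y)$ and $\mathrm{cap}(\{2\},Z)$. By (2), both pass exactly when $0<\mu(1)<y$ and $0<\mu(2)<z$. Such a splitting of $x$ exists exactly when $x<y+z$. ∎

These constraints all hold when the cells have equal weight. The next lemma forces unequal weights, though only up to a constant factor.

**Lemma 3.7.** *There is a realizable relation $D(t,z)$ such that $z\ge4t$ implies $D(t,z)$, and $D(t,z)$ implies $z>3t$.*

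*Proof.* Let $T=\{1,2,3\}$, with element weights $t_1,t_2,t_3$, and let $Z$ be a singleton. Test $i$ moves element $i$ into $Z$ and makes the other two elements $j,k$ singleton blocks. Its value is
$$\Delta_i=\eta(z+t_i)+\eta(t_j)+\eta(t_k)-\eta(z)-\eta(t).$$
When $t_1=t_2=t_3$, all three values equal
$$\beta(z)=t\log3-g(t/3,z).$$
This function is strictly decreasing, and
$$\beta(3t)=\frac t3\log\frac{27\cdot9^9}{10^{10}}>0,\qquad
\beta(4t)=\frac t3\log\frac{27\cdot12^{12}}{13^{13}}<0.$$
The second inequality gives a solution whenever $z\ge4t$.

Now take any solution, and assume by symmetry that $t_1$ is smallest. The vector $(t_1,t_2,t_3)$ is a convex combination of
$$(t/3,t/3,t/3),\qquad(0,t,0),\qquad(0,0,t),$$
with coefficients $3t_1/t$, $(t_2-t_1)/t$ and $(t_3-t_1)/t$. For fixed $t$ and $z$, the value $\Delta_1$ is concave in this vector and vanishes at the last two points. So $0>\Delta_1\ge(3t_1/t)\beta(z)$. It follows that $\beta(z)<0$, and hence $z>3t$. ∎

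This explains the example in Section I. Its cells are $T=\{1,2,3\}$ and $Z=\{4,5\}$, and a counterexample must give both positive weight. Low inputs $1,2,3$ force $z>3t$, while low inputs $4,5$ force $z<2t$.

We next turn the approximate relation $D$ into an exact one. The heaviest of three elements carries at least a third of their weight. If $D$ keeps its share below two thirds, then cutting it off costs at least as much entropy as cutting off exactly a third.

**Lemma 3.8.** *For distinct variables, the relation $y_1+\dots+y_k<3z$ is realizable.*

*Proof.* Take three-element cells $Y_1,\dots,Y_k$ and singleton cells $C_1,\dots,C_k,Z,V$, with the following tests.

- For every $i$ and every $\omega\in Y_i$, use $\mathrm{cap}(\{\omega\},C_i)$.
- For every $(\omega_1,\dots,\omega_k)\in Y_1\times\dots\times Y_k$, use the test that cuts each $\omega_i$ off $Y_i$ and merges $Z$ with $V$.

A test of the second kind has value
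$$\sum_i g\big(\mu(\omega_i),\,y_i-\mu(\omega_i)\big)-g(z,v).\tag{3}$$
Make every cell a port, and call the realized relation $K$. By Lemmas 3.5–3.7, the following formula is realizable:
$$\exists\vec c,\vec t,v.\quad K\ \wedge\ v<z+z\ \wedge\ \bigwedge_i\big(c_i<t_i+t_i\ \wedge\ D(t_i,y_i)\big).$$

Suppose it holds. Then $c_i<2t_i<2y_i/3$. In a solution witnessing $K$, the heaviest element $\omega_i$ of $Y_i$ therefore has weight in $[y_i/3,\,2y_i/3)$. Its term in (3) is at least $g(y_i/3,2y_i/3)$. Since that test passes,
$$\frac{g(1,2)}3\sum_i y_i<g(z,v)<g(z,2z)=g(1,2)\,z.$$
Hence $\sum_i y_i<3z$.

Conversely, suppose $\sum_i y_i<3z$. Spread each $y_i$ evenly over $Y_i$, and put $t_i=y_i/4$ and $c_i=2y_i/5$. All conditions then hold for $v<2z$ sufficiently close to $2z$. ∎

From now on, a *sum* is a nonempty sum of variables, with repetitions allowed.

**Lemma 3.9.** *Every strict inequality between two sums is realizable.*

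*Proof.* The relation $x+y<z$ is equivalent to
$$\exists\vec p,\vec q.\quad\bigwedge_{i=1}^6\big(x<p_i+p_i\ \wedge\ y<q_i+q_i\big)\ \wedge\ \sum_{i=1}^6(p_i+q_i)<3z.$$
This formula is realizable even if some of $x,y,z$ coincide. Next, $x<y$ is equivalent to $\exists d.\ x+d<y$. Longer sums $s,t$ are handled by induction, using
$$s+x<z\iff\exists p.\ s<p\wedge p+x<z,$$
$$z<t+y\iff\exists p.\ z<p+y\wedge p<t,$$
where $z$ is fresh. Finally, $s<t$ is equivalent to $\exists z.\ s<z\wedge z<t$. ∎

### C. Products and Exponentials

**Lemma 3.10.** *Every inequality*
$$\sum_{i=1}^k g(u_i,v_i)<\sum_{j=1}^l g(u'_j,v'_j)\tag{4}$$
*with $k,l\ge1$, whose arguments are sums, is realizable.*

*Proof.* Take two-element cells $X_i=\{\alpha_i,\beta_i\}$ and singleton cells $S_i,T_i,Y_j,Z_j$. Use the tests $\mathrm{cap}(\{\alpha_i\},S_i)$ and $\mathrm{cap}(\{\beta_i\},T_i)$. Add one test that cuts every $X_i$ in two and merges every $Y_j$ with $Z_j$. It passes exactly when
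$$\sum_i g(\mu(\alpha_i),\mu(\beta_i))<\sum_j g(y_j,z_j).\tag{5}$$
Make all these cells ports, and conjoin the realized relation with
$$s_i+v_i<x_i,\qquad t_i+u_i<x_i,\qquad y_j<u'_j,\qquad z_j<v'_j.$$
Then quantify the new variables.

If the formula holds, then $\mu(\alpha_i)=x_i-\mu(\beta_i)>x_i-t_i>u_i$, and likewise $\mu(\beta_i)>v_i$. By monotonicity of $g$, (5) implies (4).

Conversely, assume (4). For small $\varepsilon>0$, put
$$\mu(\alpha_i)=u_i+2\varepsilon,\quad\mu(\beta_i)=v_i+2\varepsilon,\quad s_i=u_i+3\varepsilon,\quad t_i=v_i+3\varepsilon,$$
and $y_j=u'_j-\varepsilon$, $z_j=v'_j-\varepsilon$. The caps and the linear inequalities hold, and (5) holds by continuity. ∎

**Lemma 3.11.** *For sums $a,b,c,d$, the inequality $ad<bc$ is realizable.*

*Proof.* Let $F(t)=g(t+c,b+d)-g(t,b)$. By (1), $F'(t)$ has the sign of $td-bc$. Thus $ad<bc$ holds exactly when $F(a+\delta)<F(a)$ for some $\delta>0$. This is the condition
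$$\exists\delta.\quad g(a+\delta+c,\,b+d)+g(a,b)<g(a+c,\,b+d)+g(a+\delta,\,b),$$
and Lemma 3.10 applies. ∎

**Lemma 3.12.** *The relations $a\,e^{b/c}<d$ and $d<a\,e^{b/c}$ are realizable.*

*Proof.* Introduce a unit variable $u$. In the formulas below, $1$ stands for $u$, and we verify the equivalences at $u=1$. The realized sets and the two target relations are invariant under scaling, so quantifying $u$ at the end gives the lemma.

First,
$$y<\log(1+p)\iff\exists\delta,s.\ \ \delta y<(s+s)\cdot1\ \wedge\ g(s,s)+g(1,p)<g(1+\delta,p).$$
Since $g(s,s)=2s$, the right side says that $y$ is below some quotient $(g(1+\delta,p)-g(1,p))/\delta$. By (1), the supremum of these quotients is $\log(1+p)$.

Similarly,
$$
\begin{aligned}
\log(1+p)<y\iff\exists t,\delta,s.\ \ &t+\delta<1\ \wedge\ (s+s)\cdot1<\delta y\\
&\wedge\ g(t+\delta,p)<g(t,p)+g(s,s).
\end{aligned}
$$
Here the difference quotients are taken over subintervals of $(0,1)$, and by (1) their infimum is $\log(1+p)$.

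Let $\kappa=\log e$. We have
$$\kappa=\sup_{p>0}\frac{\log(1+p)}p=\inf_{p>0}\frac{(1+p)\log(1+p)}p.$$
Consequently,
$$k<\kappa\iff\exists p,y.\ \ kp<y\cdot1\ \wedge\ y<\log(1+p),$$
$$\kappa<k\iff\exists p,y.\ \ \log(1+p)<y\ \wedge\ y(1+p)<kp.$$
Finally, since $e^{b/c}=2^{\kappa b/c}$,
$$a\,e^{b/c}<d\iff\exists k,y,p.\ \ \kappa<k\ \wedge\ kb<yc\ \wedge\ y<\log(1+p)\ \wedge\ a(1+p)<d\cdot1,$$
$$d<a\,e^{b/c}\iff\exists k,y,p.\ \ k<\kappa\ \wedge\ yc<kb\ \wedge\ \log(1+p)<y\ \wedge\ d\cdot1<a(1+p).$$
After substitution, every conjunct is covered by Lemmas 3.9–3.11. ∎

### D. Proof of Theorem 3.1

Call the following constraints *basic*:
$$a<b,\quad a+b<c,\quad c<a+b,\quad ab<cd,\quad a\,e^{b/c}<d,\quad d<a\,e^{b/c}.$$
Fix one realizing test system for each. Every basic constraint is open, invariant under scaling, and monotone in each argument separately.

*Step 1: reduction to basic constraints.* For each inequality $s<t$ of $\Phi$, introduce a variable for every occurrence of a compound subterm. Within $s$, require this variable to exceed the result of its operation on the variables of its immediate subterms. Within $t$, require it to be below that result. Require the variable for $s$ to be below the variable for $t$. The operations are continuous and increasing on the positive reals, so these requirements can be met exactly when $s<t$.

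Now introduce a unit variable $u$. Replace $1$ by $u$, $xy<z$ by $xy<zu$, and $e^x<z$ by $u\,e^{x/u}<z$, and treat the reverse inequalities likewise. We obtain $O(m)$ basic constraints. Their solution set projects onto $\{(u,\vec x):\Phi(\vec x/u)\}$.

*Step 2: bounding occurrences.* For each variable $x$, introduce two chains of copies
$$\cdots<x_2^-<x_1^-<x<x_1^+<x_2^+<\cdots,$$
each as long as the number of occurrences of $x$. Replace the $j$-th occurrence by $x_j^+$ if decreasing that argument preserves the constraint, and by $x_j^-$ otherwise.

By monotonicity, the new constraints imply the old ones. By openness, every old solution extends to a new one. Every variable now occurs in at most three constraints, and the arguments of each constraint are distinct.

*Step 3: the programs.* Apply the construction of Lemma 3.5. Each cell is a product of at most three sets of bounded size, so there are $O(m)$ elements and $O(m)$ tests. For each cell $X$, add a test merging it with some other cell $Y$. Its value is $-g(x,y)$, so the added tests pass exactly when all cells have positive weight.

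Let $\mathbb H$ be the set of elements and $\mathbb L$ the set of tests. Let $M_1(h,Q)$ be the cell containing $h$, and let $M_2(h,Q)$ be the block of $Q$ containing $h$. For a distribution $\mu$,
$$\mathit{SE}_1[\mu](M_2)-\mathit{SE}_1[\mu](M_1)=\max_Q\Delta_Q(\mu).$$
The counterexamples are therefore exactly the solutions of total weight one. Take $o_0,o_1,\dots,o_n$ to be the cells of $u,x_1,\dots,x_n$. ∎

## IV. Hardness of the Comparison Problem

In this section, $r\ge1$ is fixed. The lower bounds hold even when $M_1$ ignores its low input.

**Theorem 4.1.** *For tables, and for loop-free boolean programs, $\mathit{CMP}_r$ is Turing equivalent to $\mathrm{Th}(\mathbb R_{\exp})$.*

**Corollary 4.2.** *The following are equivalent.*

1. *$\mathrm{Th}(\mathbb R_{\exp})$ is decidable.*
2. *$\mathit{CMP}_r$ is decidable.*
3. *$\mathit{CMP}_r$ is recursively enumerable, that is, it has a sound and complete effective proof system.*
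4. *Every pair outside $\mathit{CMP}_r$ has a rational counterexample whose common denominator is bounded by a computable function of the size of the pair.*

**Theorem 4.3.** *For tables, the complement of $\mathit{CMP}_1$ is equivalent to satisfiability of strict systems under polynomial-time many-one reductions.*

**Theorem 4.4.** *For loop-free boolean programs, $\mathit{CMP}_r$ is coNEXP-hard under polynomial-time many-one reductions.*

For $r=1$, these results can also be read without low inputs. Given programs $N_0,\dots,N_k$, we ask whether, under every distribution, $N_0$ leaks no more than at least one of $N_1,\dots,N_k$. For $k=1$ this is the relation $R$. When $k$ is part of the input, it is equivalent to $\mathrm{Th}(\mathbb R_{\exp})$.

The following lemma transfers the lower bounds to several runs.

**Lemma 4.5.** *In either representation, the restriction of $\mathit{CMP}_1$ to pairs in which $M_1$ ignores its low input reduces in polynomial time to the same restriction of $\mathit{CMP}_r$.*

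We prove Theorem 4.1 next. The other proofs are in Appendix B.

### A. Proof of Theorem 4.1

There are finitely many strategies, and $\eta$ is definable. So membership in $\mathit{CMP}_r$ is expressed by a sentence over $\mathbb R_{\exp}$ that can be computed from the programs.

For the converse, suppose we have an oracle for $\mathit{CMP}_r$. By Theorem 3.1, Lemma 4.5 and Lemma A.5, we can decide whether finitely many strict inequalities between exponential polynomials have a real solution. We use this to enumerate the exponential polynomials that have a real zero. The argument is a variant of the Newton approximation method of Macintyre and Wilkie [5].

Let $G$ be an exponential polynomial in $n$ variables, and let $|\cdot|$ be the Euclidean norm. A *certificate* for $G$ consists of an $n$-tuple $f$ of exponential polynomials, a point $c\in\mathbb Q^n$, and positive rationals $\rho,C$, such that both of the following are unsatisfiable:
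$$|x-c|^2<\rho^2\ \wedge\ |x-f(x)-c|^2>\rho^2,\tag{6}$$
$$|x-c|^2<\rho^2\ \wedge\ G(x)^2>C\,|f(x)|^2.\tag{7}$$
The oracle lets us check certificates. We claim that $G$ has a zero if and only if it has a certificate.

- **If.** By continuity and the unsatisfiability of (6), the map $x\mapsto x-f(x)$ sends the closed ball of radius $\rho$ about $c$ into itself. Brouwer's theorem gives a point $a$ of this ball with $f(a)=0$. By continuity and the unsatisfiability of (7), $G(a)=0$.

- **Only if.** By Fact A.2, $G$ has a zero $a$ that is a nonsingular zero of an $n$-tuple $f^0$. Choose a rational matrix $A$ with $\|I-A\,Df^0(a)\|<1/2$ in operator norm, and put $f=Af^0$. On some ball of radius $\rho_0$ about $a$, we have $\|I-Df\|\le1/2$, and $G$ is $\Lambda$-Lipschitz for a positive integer $\Lambda$. On this ball,
$$|x-f(x)-a|\le\tfrac12|x-a|.$$
Hence $|f(x)|\ge\frac12|x-a|$ and $|G(x)|\le2\Lambda|f(x)|$.

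  Take $C=4\Lambda^2$, a positive rational $\rho<\rho_0/2$, and a rational $c$ with $|c-a|<\rho/3$. If $|x-c|<\rho$, then $|x-a|<4\rho/3<\rho_0$, and so $|x-f(x)-c|<2\rho/3+\rho/3=\rho$. Both (6) and (7) are unsatisfiable.

Every existential sentence is effectively equivalent over $\mathbb R_{\exp}$ to one of the form $\exists x.\ G(x)=0$. To obtain it, name the subterms by variables, eliminate negations, and replace $t>0$ by $\exists z.\ tz^2=1$. Then use products for disjunctions and sums of squares for conjunctions.

So the oracle lets us enumerate the true existential sentences. By Fact A.3, we can then enumerate all of $\mathrm{Th}(\mathbb R_{\exp})$. To decide a sentence, wait until it or its negation appears. ∎

### B. What Can Be Checked

Three things remain possible without any conjecture.

First, $R$ is still a sufficient condition. If $R(M_1,M_2)$ holds, an attacker on $M_2$ can simulate every strategy against $M_1$.

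Second, the maximum over $\mu$ of $\mathit{SE}_r[\mu](M_1)-\mathit{SE}_r[\mu](M_2)$ can be computed to any positive tolerance, because $\eta$ has a computable modulus of continuity.

Third, the corresponding problems for min entropy and guessing entropy, as defined in [1], are decidable. Once the order of the numbers $\mu(h)$ is fixed, the posterior vulnerability and the posterior guessing entropy of each strategy are linear in $\mu$. The prior term is the same for both programs, so the comparison is a sentence of linear real arithmetic.

## V. Related Work

The closest work is that of Yasuoka and Terauchi [1], who proved the characterization by $R$ and noted its limitation for chosen inputs. Malacaria [10] gave related characterizations of the order on partitions, and McIver et al. [11] studied a robust leakage order for probabilistic channels. The adaptive attacker of Definition 2.1 is due to Köpf and Basin [3].

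Other complexity results on Shannon leakage fix the distribution. They include PP-hardness for loop-free boolean programs [12], and PSPACE-hardness and membership results for programs with loops [13], [14]. A fixed rational distribution reduces the comparison to one between integers. Our results need both quantification over distributions and maximization over inputs.

Abo Khamis, Kolaitis, Ngo and Suciu [15] studied information inequalities containing a maximum. They observed that a positive answer to Tarski's problem would decide entropy constraints on a given finite domain. This is the easy direction of Theorem 4.1. Our theorem gives the converse, already for one entropy compared with a maximum of others on a given support. Linear information inequalities have recently been shown undecidable [16], but that problem quantifies over alphabets of unbounded size.

Hankala, Hannula, Kontinen and Virtema [17] showed that the decidability of sigmoid network training is equivalent to Tarski's problem, and studied the fragment with only strict inequalities. In that setting, arithmetic and exponentiation are part of the input. Theorem 3.2 is in the spirit of Mnëv's universality theorem [18], in which combinatorial data encode arbitrary semialgebraic conditions. Lemma 3.11 rests on the classical fact that the mutual information of a $2\times2$ table vanishes exactly when $ad=bc$.

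The model theory comes from [5]–[8], and we claim no novelty for the certificate argument in Section IV-A. The new ingredient is the construction from partitions in Section III. A proposed proof of Schanuel's conjecture is reported in [19]. We have not checked it and do not use it. If it is correct, the four statements of Corollary 4.2 are true, and all our theorems stand unchanged.

## VI. Conclusion

When low inputs are random, quantifying over distributions reduces the comparison of Shannon leakage to a relation between two executions. We have shown that when the attacker chooses those inputs, the comparison of finite deterministic programs is Turing equivalent to the theory of the real exponential field. For one run, its counterexamples realize exactly the open definable subsets of the positive orthant.

In particular, a complete and computable reduction of this problem to finite-state safety checking, by self composition or otherwise, would answer Tarski's question. The coNEXP lower bound and the tower lower bound on counterexamples hold whatever that answer is. Our constructions use growing numbers of low inputs and outputs, and we make no hardness claim when either is bounded.

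## Appendix A. Supporting Facts and Lemmas

**Fact A.1 (Wilkie [6]).** *Every definable subset of $\mathbb R^n$ has the form $\{x:\exists y\in\mathbb R^m.\ G(x,y)=0\}$ for an exponential polynomial $G$.*

**Fact A.2 (Wilkie [6, Theorem 5.1], for the ring of exponential polynomials).** *If an exponential polynomial $G$ in $n$ variables has a real zero, then there are $a\in\mathbb R^n$ and exponential polynomials $f=(f_1,\dots,f_n)$ with $G(a)=0$, $f(a)=0$ and $\det Df(a)\ne0$.*

**Fact A.3 (Macintyre and Wilkie [5]).** *There is a recursive set of sentences true in $\mathbb R_{\exp}$ which, together with the true existential sentences, axiomatizes $\mathrm{Th}(\mathbb R_{\exp})$.*

Fact A.3 does not assume Schanuel's conjecture. It also follows from Theorem 12.4 and Propositions 4.10 and 4.11 of [8].

**Fact A.4 (van den Dries and Miller [7]).** *For every definable function $F:[0,\infty)\to\mathbb R$, there is a $k$ such that $F(t)\le\exp_k(t)$ for all sufficiently large $t$.*

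**Lemma A.5.** *Given exponential polynomials $F_i(x,y)$, one can compute a strict system whose solution set projects onto*
$$\Big\{x\in\mathbb R_{>0}^n:\ \exists y\in\mathbb R^m.\ \bigwedge_iF_i(x,y)>0\Big\}.$$
*The case $n=0$ is allowed.*

*Proof.* Substitute $y_j=p_j-q_j$ with $p_j,q_j>0$. Multiply each inequality by a positive integer and by powers of the $e^{q_j}$ to clear denominators. Expand, move the negative monomials to the other side, and add $1$ to both sides. ∎

## Appendix B. Omitted Proofs

### Proof of Theorem 3.2

A profile is definable because $\eta$ is. To see that it is open, take a counterexample. Multiply the weights on each set $M_1^{-1}(o_i)$, for $i\ge1$, by a separate factor close to $1$, and renormalize. By continuity, the result is again a counterexample.

Conversely, let $U\subseteq\mathbb R_{>0}^n$ be open and definable, with $n\ge1$. By Fact A.1, write $U=\{x:\exists y.\ G(x,y)=0\}$. For $t\ge0$, put
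$$F(t)=\max\big\{G(x,y)^{-2}:\ x\in\mathbb R^n\setminus U,\ |x|^2+|y|^2\le t\big\}.$$
The maximum is over a compact set that contains the origin and on which $G$ has no zero. So $F$ is finite, definable and nondecreasing.

By Fact A.4, $F(t)\le\exp_k(t)$ for some $k$ and all large $t$. Since $F$ is bounded on bounded intervals, we may increase $k$ so that this holds for all $t\ge0$.

Consider the condition
$$\exists y,z_0,\dots,z_k.\quad |x|^2+|y|^2<z_0\ \wedge\ \bigwedge_{i<k}e^{z_i}<z_{i+1}\ \wedge\ G(x,y)^2z_k<1.$$
It holds for $x\in U$, by choosing $y$ with $G(x,y)=0$. For $x\notin U$, the first two conjuncts give
$$z_k>\exp_k(|x|^2+|y|^2)\ge G(x,y)^{-2},$$
so the last conjunct fails. The condition therefore defines $U$.

By Lemma A.5, $U$ is a projection of the solution set of a strict system. Apply Theorem 3.1, and designate only $o_0$ and the outputs corresponding to $x_1,\dots,x_n$. ∎

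### Proof of Theorem 3.3

Apply Theorem 3.1 to the satisfiable system
$$1<x_1,\quad e^{x_1}<x_2,\quad\dots,\quad e^{x_{n-1}}<x_n.$$
Every counterexample has $\mu(o_0)>0$ and $\mu(o_n)/\mu(o_0)>\exp_n(0)$. Any secret of positive probability in $M_1^{-1}(o_0)$ is as required. ∎

### Proof of Corollary 4.2

Theorem 4.1 gives $1\Leftrightarrow2$.

The counterexamples form a relatively open subset of the simplex, so a pair outside $\mathit{CMP}_r$ has a rational one. For a distribution with common denominator $N$, a transcript with probabilities $n_i/N$ has entropy $\log N-\frac1N\log\prod_i n_i^{n_i}$. Rational counterexamples can thus be checked by integer arithmetic. So the complement of $\mathit{CMP}_r$ is recursively enumerable, which gives $2\Leftrightarrow3$. A bounded search gives $4\Rightarrow2$.

For $2\Rightarrow4$, decide the finitely many pairs of a given size. Search for a rational counterexample to each failing pair, and return the largest denominator found. ∎

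### Proof of Theorem 4.3

One reduction is Theorem 3.1. For the other, note that a failing pair has a counterexample of full support. Rescale it to weights $x_h>1$. Put $s_B=\sum_{h\in B}x_h$ and
$$E_i(\ell)=\sum_B s_B\ln s_B,$$
where $B$ ranges over the nonempty fibers of $M_i(\cdot,\ell)$.

Larger entropy corresponds to smaller $E_i(\ell)$. So the weights give a counterexample exactly when $\min_\ell E_1(\ell)<\min_\ell E_2(\ell)$. Equivalently, there are positive numbers $\theta_\ell$ such that, for every $\ell'$,
$$\sum_\ell\theta_\ell E_1(\ell)<\Big(\sum_\ell\theta_\ell\Big)E_2(\ell').$$
Replace each $\ln s_B$ on the left by a fresh variable $y$ with $s_B<e^y$. Replace each one on the right by a fresh $y$ with $e^y<s_B$. Since $s_B>1$, these variables can be taken positive and arbitrarily close to $\ln s_B$. Together with the constraints $1<x_h$, this is a strict system of polynomial size that is satisfiable exactly when the pair fails. ∎

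### Proof of Lemma 4.5

Assume $r\ge2$. First add two new secrets, and let both programs return a fresh, separate output on each of them. Their contributions cancel in every entropy difference, so membership in $\mathit{CMP}_1$ is unchanged. A failing pair now has a counterexample with $\mathit{SE}_1[\mu](M_1)\ge1$: give each new secret weight $1/4$, and halve an old counterexample.

Choose a power of two $N>r^2\log|\mathbb H|$. The new secrets are pairs $(h,k)$, where $k\in\{1,\dots,N\}^{r-1}$ is a vector of keys. The program $M_1'$ always outputs $(k,M_1(h))$. The program $M_2'$ has two kinds of low input.

- $\mathrm{read}(j)$ returns $k_j$.
- $\mathrm{call}(k',\ell)$ *succeeds* and returns $M_2(h,\ell)$ if $k'=k$. Otherwise it returns a fresh symbol $\bot$.

For fixed $r$, the construction takes polynomial time in either representation.

Suppose $(M_1,M_2)\in\mathit{CMP}_1$, and take any distribution of $(H,K)$. An attacker on $M_2'$ can read all the keys and then make the call that is best for the conditional distribution of $H$. Its transcript has entropy at least $\mathcal H(K)+\mathcal H(M_1(H)\mid K)$, which is the leakage of $M_1'$. So $(M_1',M_2')\in\mathit{CMP}_r$.

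Conversely, let $\mu$ be a counterexample with $\gamma=\mathit{SE}_1[\mu](M_1)\ge1$. Let $H$ have distribution $\mu$, and let $K$ be uniform and independent of $H$. The leakage of $M_1'$ is $\mathcal H(K)+\gamma$. For a strategy against $M_2'$ with transcript $Y$, we have $\mathcal H(Y)\le\mathcal H(K)+\mathcal H(Y\mid K)$. It suffices to prove that $\mathcal H(Y\mid K)<\gamma$.

Group the key vectors by the history preceding the first call, or by the whole history if there is no call. This history does not depend on $h$. Within a group, the keys already read are fixed, and the others are uniform and independent. We bound the average of $\mathcal H(Y\mid K=k)$ over each group.

- **No call is made.** The average is $0$.

- **All keys are read before the first call.** That call is the last run, so the average is at most $\mathit{SE}_1[\mu](M_2)<\gamma$.

- **Some key is unread at the first call.** Then some key is unread at every call, since two calls and $r-1$ reads would take $r+1$ runs.

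  Consider the fictitious execution in which reads are answered correctly and every call returns $\bot$. It issues the same inputs as the real execution up to and including the first successful call. Fix a run and an index $j$ that is unread at the first call, and fix all keys other than $k_j$. Until key $j$ is read, the fictitious execution does not depend on $k_j$. So at most one value of $k_j$ makes the chosen run a call with the correct keys while key $j$ is unread.

  By a union bound, some call succeeds for at most a fraction $r^2/N$ of the group. For these vectors, $\mathcal H(Y\mid K=k)\le\log|\mathbb H|$. For the others it is $0$. The average is therefore less than $1$, and $1\le\gamma$.

Thus $\mathcal H(Y\mid K)<\gamma$ for each of the finitely many strategies, and $(M_1',M_2')\notin\mathit{CMP}_r$. ∎

### Proof of Theorem 4.4

By Lemma 4.5, it suffices to treat $r=1$ with $M_1$ ignoring its low input. We reduce Succinct 3SAT, which is NEXP-complete [9], to the complement of $\mathit{CMP}_1$. An instance is a circuit that maps the index of a clause to its three literals.

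Take a unit variable $u$ and a variable $x_\lambda$ for every literal $\lambda$. For each pair of complementary literals, impose $x_\lambda x_{\bar\lambda}<u\cdot u$. For each clause $\lambda_1\vee\lambda_2\vee\lambda_3$, take fresh variables $p,q,s$ and impose
$$u+u<p,\qquad p+u<q,\qquad q<s+x_{\lambda_3},\qquad s<x_{\lambda_1}+x_{\lambda_2}.$$
These can be met exactly when $3u<x_{\lambda_1}+x_{\lambda_2}+x_{\lambda_3}$. All the constraints are basic.

A satisfying assignment gives a solution, with weight $4u$ on true literals and $u/5$ on false ones. Conversely, in any solution the literals with $x_\lambda>u$ are consistent and meet every clause.

Apply Steps 2 and 3 of Section III-D, with one change. Number all argument positions of all the constraints as $1,\dots,J$. Give *every* variable two chains of length $J$, and use a $j$-th copy at position $j$.

From the name of a resulting constraint, its variables can be computed in polynomial time. From the name of a variable, the at most three constraints containing it can also be computed in polynomial time. For $x_j^\pm$, they are the adjacent links of its chain and possibly the constraint owning position $j$, which is checked by evaluating the input circuit.

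A cell is named by a variable, or by a constraint and one of its boundedly many internal cells. A secret is named by a cell and one of its boundedly many elements. A low input is named by a constraint and one of its boundedly many tests, or by a cell in the case of the merging tests of Step 3. Malformed names are treated as duplicates of a fixed well-formed name.

All names have polynomial length, and $M_1$ and $M_2$ are computable from them in polynomial time. Circuits for both programs can therefore be constructed in polynomial time. The pair lies outside $\mathit{CMP}_1$ exactly when the formula is satisfiable. ∎

## References

[1] H. Yasuoka and T. Terauchi. Quantitative information flow – verification hardness and possibilities. *CSF*, 2010. arXiv:1004.0062.

[2] P. Malacaria. Assessing security threats of looping constructs. *POPL*, 2007.

[3] B. Köpf and D. Basin. An information-theoretic model for adaptive side-channel attacks. *CCS*, 2007.

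[4] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[5] A. Macintyre and A. J. Wilkie. On the decidability of the real exponential field. In *Kreiseliana*, A K Peters, 1996, 441–467.

[6] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9 (1996), 1051–1094.

[7] L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.* 85 (1994), 19–56.

[8] A. Berarducci and F. Gallinaro. On the elementary theory of the real exponential field. arXiv:2603.08365, 2026.

[9] C. H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994, Chapter 20.

[10] P. Malacaria. Algebraic foundations for information theoretical, probabilistic and guessability measures of information flow. arXiv:1101.3453, 2011.

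[11] A. McIver, C. Morgan, G. Smith, B. Espinoza and L. Meinicke. Abstract channels and their robust information-leakage ordering. *POST*, 2014.

[12] H. Yasuoka and T. Terauchi. On bounding problems of quantitative information flow. *Journal of Computer Security* 19 (2011). arXiv:1112.4237.

[13] P. Černý, K. Chatterjee and T. A. Henzinger. The complexity of quantitative information flow problems. *CSF*, 2011.

[14] R. Chadha, D. Kini and M. Viswanathan. Quantitative information flow in Boolean programs. *POST*, 2014.

[15] M. Abo Khamis, P. G. Kolaitis, H. Q. Ngo and D. Suciu. Decision problems in information theory. *ICALP*, 2020. arXiv:2004.08783.

[16] Undecidability of bag query containment and unconditional linear information inequalities. arXiv:2612.24918, 2026.

[17] T. Hankala, M. Hannula, J. Kontinen and J. Virtema. Complexity of neural network training and ETR: extensions with effectively continuous functions. arXiv:2305.11833, 2023.

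[18] N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Topology and Geometry – Rohlin Seminar*, LNM 1346, Springer, 1988.

[19] Arithmetic tensor geometry and the cost of sharing information. arXiv:2612.21913, 2026.
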